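\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Asking Only What Is Needed: Learning Across-Groups Similarity Functions with a Nearly Instance-Optimal Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individual Fairness and Clustering both rely on a similarity function, whose values across different groups may have to be obtained from an expert. \citet{TBLM} showed how to learn these values with $O(\delta^{-2}\log^2\frac1\delta)$ queries per pair of groups, where $\delta$ is the confidence parameter, and gave an instance that requires $\Omega(\delta^{-2})$. We give an algorithm that is nearly optimal on \emph{every} instance. Up to absolute constants it has the same sample size, accuracy and error probability as theirs, and it never makes more than $4/\delta^2$ queries. Its expected number of queries is within a factor $O(\log\frac1\delta)$ of that of the best learner for the given metrics and distributions, at a constant-factor loss in accuracy and error probability. The competing learner may know the distributions and query arbitrary pairs adaptively, while ours only queries sampled pairs, in a single batch. On some instances the number of queries drops from $\delta^{-2+o(1)}$ to $O(\log\frac1\delta)$. This algorithm is not computationally efficient, so we also give a polynomial-time one with a weaker instance-wise guarantee.
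\end{abstract}

\section{Introduction}\label{sec:intro}

A similarity function assigns a non-negative number to each pair of elements of a feature space, with small numbers indicating comparable elements. The individual fairness framework of \citet{Dwork} takes such a function as input, and so do most clustering methods. \citet{TBLM} studied how to obtain it when the data consist of several groups, each with its own distribution. In their model comparisons inside a group are free, and each comparison across groups costs one query to an expert.

Their algorithm picks representatives in every group and queries all pairs of them. This is close to optimal on the hardest inputs. On other inputs it can be very wasteful, as two examples suggest.

\textbf{Uneven groups:} Suppose that two pools of applicants each have a few common profiles and many unusual ones. Most pairs of representatives then consist of two unusual profiles. Such comparisons seldom arise, yet they consume nearly all of the expert's time.

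\textbf{Many weak features:} Suppose that profiles have many independent features, each with a small effect on similarity. Typical profiles are far apart, so a great many representatives are needed. However, the small effects tend to average out, and a few answers may predict the similarity of almost every pair.

Real data can combine such effects in ways that are not known beforehand. We therefore look for one algorithm that, on every input, asks about as few questions as a learner designed for that input. Our main result is that such an algorithm exists, and that it needs only a constant factor more samples than that of \citet{TBLM}.

\section{Preliminaries and Contribution}\label{sec:def}

We work in the model of \citet{TBLM}. There are $\gamma$ groups. Group $\ell\in[\gamma]$ has a known metric $d_\ell$ and an unknown distribution $\D_\ell$ with support $X_\ell$. We take $(X_\ell,d_\ell)$ to be separable, $\D_\ell$ to be Borel, and all learners to be measurable. Two distinct groups have an unknown similarity function $\sigma_{\ell,\ell'}:X_\ell\times X_{\ell'}\to\mathbb{R}_{\ge0}$ that obeys
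\[
\sigma_{\ell,\ell'}(x,y)\le d_\ell(x,x')+\sigma_{\ell,\ell'}(x',y),
\qquad
\sigma_{\ell,\ell'}(x,y)\le \sigma_{\ell,\ell'}(x,y')+d_{\ell'}(y',y).
\]
Equivalently, $\sigma_{\ell,\ell'}$ is $1$-Lipschitz for the metric $d((x,y),(x',y'))=d_\ell(x,x')+d_{\ell'}(y,y')$. We call such a non-negative function \emph{admissible}.

An algorithm draws i.i.d.\ samples from each group, queries $\sigma_{\ell,\ell'}$ on some pairs of samples, and outputs an estimate $f_{\ell,\ell'}$. Its error probability at accuracy $\alpha$ is
\[
\Err_{\ell,\ell'}(\alpha)\coloneqq\Pr\big[\,|f_{\ell,\ell'}(x,y)-\sigma_{\ell,\ell'}(x,y)|>\alpha\,\big],
\]
taken over the samples, the algorithm's coins, and independent $x\sim\D_\ell$ and $y\sim\D_{\ell'}$. An element $x\in X_\ell$ is \emph{$(\epsilon,\delta)$-rare} if the closed ball of radius $\epsilon$ around it has probability less than $\delta$. We write $p_\ell=p_\ell(\epsilon,\delta)$ for the total probability of the rare elements. Throughout, $\epsilon,\delta,\eta\in(0,1)$, and $O(\cdot)$ hides absolute constants only.

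The result that we improve is the following. Its explicit constants come from its proof.

\begin{theorem}[\citealp{TBLM}]\label{thm:old}
There is an algorithm that uses $N_0=\frac1\delta\log\frac1{\delta^2}$ samples per group and achieves $\Err_{\ell,\ell'}(38\epsilon)\le p_\ell+p_{\ell'}+2\delta$. It makes at most $Q_\ell Q_{\ell'}$ queries for the pair $\ell,\ell'$, where $Q_\ell\le N_0$ and $\E[Q_\ell]\le\frac1\delta+p_\ell N_0$.
\end{theorem}

The same paper shows that a dependence on the $p_\ell$ is unavoidable, and constructs one instance that requires $\Omega(1/\delta^2)$ queries per pair of groups. To speak about all instances we use the following benchmark.

\begin{definition}\label{def:opt}
An \emph{informed learner} knows $\D_\ell$ and $\D_{\ell'}$ and may query any pairs in $X_\ell\times X_{\ell'}$. It may be adaptive, randomized and computationally unbounded. We let $\OPT_{\ell,\ell'}(\epsilon,\eta)$ be the least integer $Q\ge1$ such that some informed learner, for every admissible $\sigma_{\ell,\ell'}$, makes at most $Q$ queries in expectation and has $\Err_{\ell,\ell'}(\epsilon)\le\eta$.
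\end{definition}

An \emph{instance} thus consists of the metrics and the distributions, while the similarity function remains adversarial. An informed learner can generate samples by itself, so $\OPT_{\ell,\ell'}$ is also a lower bound for all algorithms in the original model.

\textbf{Goal of Our Problem:} Using $O(\frac1\delta\log\frac2\delta)$ samples per group, we want accuracy $O(\epsilon)$, error probability $p_\ell+p_{\ell'}+O(\delta+\eta)$, and a number of queries close to $\OPT_{\ell,\ell'}(\epsilon,\eta)$.

\subsection{Outline and Discussion of Our Results}\label{sec:res}

We start with an efficient algorithm, which has an integer trade-off parameter $t\ge1$.

\begin{theorem}\label{thm:simple}
Given $\epsilon,\delta,\eta,t$, the simple algorithm uses $O(\frac1\delta\log\frac2\delta)$ samples per group and runs in polynomial time. For every two groups it achieves
\[
\Err_{\ell,\ell'}\big((26t+10)\epsilon\big)\le p_\ell+p_{\ell'}+\delta+32\eta .
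\]
For this pair it makes at most $4/\delta^2$ queries on every run, and at most $\OPT_{\ell,\ell'}\big(\epsilon,(\delta/8)^{2/t}\eta\big)+2$ in expectation.
\end{theorem}

With $t=1$ and $\eta=\delta$, this already removes the terms $p_\ell N_0$ from Theorem~\ref{thm:old}, and with them the factor $\log^2\frac1\delta$ in the worst case. Its weakness is that, at accuracy $O(\epsilon)$, it only competes with learners whose error probability is polynomially smaller than its own.

Both of the above algorithms answer a comparison by looking up a nearby queried pair. Our next result shows that this principle cannot give instance optimality. Call an algorithm \emph{$C$-covering} on an instance if, with probability at least $1/2$, a random pair lies within distance $C\epsilon$ of a queried pair.

\begin{theorem}\label{thm:cover}
For every $\epsilon$ there is a sequence of two-group instances, with $\delta\to0$ and $p_1=p_2=p\to0$, on which $\OPT_{1,2}(\epsilon,4p)=1$. For every constant $C$, a $C$-covering algorithm makes at least $\delta^{-2+o(1)}$ expected queries on these instances.
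\end{theorem}

Our main theorem overcomes this obstacle.

\begin{theorem}[Main Theorem]\label{thm:main}
Given $\epsilon,\delta,\eta$, the query-optimizing algorithm uses $O(\frac1\delta\log\frac2\delta)$ samples per group. On every instance and for every two groups it achieves
\[
\Err_{\ell,\ell'}(140\epsilon)\le p_\ell+p_{\ell'}+O(\delta+\eta).
\]
For this pair it makes at most $4/\delta^2$ queries on every run, and its expected number of queries is
\[
O\Big(\OPT_{\ell,\ell'}(\epsilon,\eta)\cdot\log\frac2\delta\Big).
\]
All queries are chosen before any answer is seen.
\end{theorem}

In words, knowing the distributions, querying outside the sample and adapting to the answers are together worth at most a logarithmic factor, once constant factors in accuracy and error probability are allowed.

For $\eta=\delta$, or any $\eta=O(\delta+p_\ell+p_{\ell'})$, the sample size, accuracy and error probability are those of Theorem~\ref{thm:old} up to constants, which we have not optimized. The saving in queries can be exponential. On the instances of Theorem~\ref{thm:cover}, the algorithm of Theorem~\ref{thm:old} is $38$-covering and makes $\delta^{-2+o(1)}$ queries, whereas ours with $\eta=4p$ makes $O(\log\frac1\delta)$. We stress that Theorem~\ref{thm:main} concerns samples and queries. Its algorithm performs a finite search that does not run in polynomial time.

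\section{Related Work}\label{sec:rel}

The closest work is \citet{TBLM}, from which we take the model, the notion of rarity, and the use of well-separated sampled representatives. We know of no later improvement of their query bound. Earlier, \citet{Ilvento} learned fairness metrics from an arbiter using random representatives and a similar density condition. Other approaches learn such metrics under a statistical model of the feedback \citep{Mukherjee,Olson}. These works do not compete with the best learner for each instance.

Competitive guarantees are known for active binary classification. For a finite class $H$, \citet{Dasgupta} and, in the agnostic case, \citet{PriceZhou} come within a factor $O(\log|H|)$ of the optimal number of queries. In our problem the analogue of $\log|H|$ can be of order $1/\delta^2$. \citet{DughmiPour} compete with learners that know the marginal distribution, in passive binary classification and for error rates that can be certified from unlabeled data. Our competitor needs no certificate. It also sees exact real values at points that we never sample, so we cannot simply run its strategy on our sample.

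For Lipschitz functions, \citet{DasKempe} optimize a single randomized query for estimating the average over a given metric space, and \citet{BizeulKlartag} study learning and metric entropy under log-concave measures. For general linear approximation problems, adaptivity can improve randomized algorithms polynomially; see \citet{KNU} and the references there. Corollary~\ref{cor:lip} limits the gain from adaptivity for Lipschitz functions under our error criterion.

Several of our tools are borrowed. The simple algorithm uses the region growing of \citet{Awerbuch}. The main algorithm fits a fixed family of statistics, in the spirit of minimum distance estimation \citep{Yatracos}. Its analysis uses the rectangle property of transcripts and a direct-sum embedding, as in communication complexity \citep{BJKS}. It also uses the idea of stable sample compression \citep{BHMZ} and the device of passing to a subset of least expansion \citep{Petridis}. What is new is the notion of a design (Definition~\ref{def:design}) and the proof that every informed learner yields one of proportional weight.

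\section{Theoretical Results}\label{sec:algs}

The samples of a group are drawn once and are shared by all pairs that involve it. It therefore suffices to treat groups $1$ and $2$. We drop the subscripts of $\sigma,f,\Err,\OPT$, and let $\D=\D_1\times\D_2$. For a function $w$ on a finite set we write $w(A)=\sum_{z\in A}w(z)$. Ties and arbitrary choices are resolved by fixed rules.

\subsection{Reducing to a Finite Grid}\label{sec:grid}

Both algorithms begin with the same step. Let $N=\lceil\frac{96}{\delta}\ln\frac4\delta\rceil$, and draw three independent samples $S_\ell,S'_\ell,S''_\ell$ of size $N$ from each group. Call $x\in S_\ell$ \emph{popular} if at least $\delta N/2$ members of $S'_\ell$ lie within $2\epsilon$ of it. Let $R_\ell$ be a maximal set of popular elements with pairwise distances greater than $4\epsilon$. Assign every element within $5\epsilon$ of $R_\ell$ to its nearest member of $R_\ell$. For $x\in R_\ell$, let $C_x$ be the set assigned to $x$, and let $\mu_\ell(x)$ be the fraction of $S''_\ell$ that falls in $C_x$.

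The \emph{grid} is $Z=R_1\times R_2$, and $n=|Z|$. A point $z=(x,y)\in Z$ has \emph{cell} $C_z=C_x\times C_y$ and mass $\mu(z)=\mu_1(x)\mu_2(y)$. The cells are disjoint, $C_z$ lies within $10\epsilon$ of $z$, and $\mu(Z)\le1$. The grid is \emph{good} if every $z\in Z$ satisfies
\[
\mu(z)\ge(\delta/8)^2\qquad\text{and}\qquad \tfrac14\D(C_z)\le\mu(z)\le4\D(C_z).
\]
The next lemma follows from Chernoff bounds and is proved in Appendix~\ref{sec:apdx}.

\begin{lemma}\label{lem:grid}
We always have $n\le4/\delta^2$. The grid is good with probability at least $1-\delta^2/2$. An independent pair $u\sim\D$ lies in no cell with probability at most $p_1+p_2+\delta/2$.
\end{lemma}

If $Z$ is empty or some $\mu(z)$ is below $(\delta/8)^2$, our algorithms ask nothing and output $0$. Otherwise they compute a function $g:Z\to\mathbb{R}_{\ge0}$, querying each grid point at most once. They then output the function $f$ that equals $g(z)$ on $C_z$ and $0$ outside the cells. Thus they never make more than $4/\delta^2$ queries, and the runs on which the grid is not good add at most $2$ to the expected number of queries. Since $\sigma$ is $1$-Lipschitz, Lemma~\ref{lem:grid} also gives
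\begin{equation}\label{eq:lift}
\Err(\alpha+10\epsilon)\le p_1+p_2+\delta+4\,\E\big[\mathbf 1_{\text{good}}\cdot\mu\{z:|g(z)-\sigma(z)|>\alpha\}\big].
\end{equation}

From now on we fix a good, non-empty grid. Put $r=26\epsilon$. For $A\subseteq Z$ define
\[
A^+=\{z\in Z:d(z,A)\le r\},\qquad A^{++}=(A^+)^+,
\]
where $d(\cdot,\emptyset)=\infty$. We will run informed learners on the admissible functions
\[
\sigma_U(u)=\min\{d(u,U),\,13\epsilon\},\qquad U\subseteq Z,\quad u\in X_1\times X_2 .
\]

\begin{lemma}\label{lem:test}
Let $U\subseteq Z$ be random, and let $f$ be a function determined by a random variable $T$. Let $\eta_0=\Pr[|f(u)-\sigma_U(u)|>\epsilon]$, where $u\sim\D$ is independent of $(U,T)$. With $P_1(z)=\Pr[z\in U\mid T]$ and $P_0(z)=\Pr[z\notin U^+\mid T]$, we have
\[
\E\sum_{z\in Z}\mu(z)\min\{P_0(z),P_1(z)\}\le4\eta_0 .
\]
\end{lemma}

\begin{proof}
Fix $u\in C_z$. If $z\in U$ then $\sigma_U(u)\le10\epsilon$, and if $z\notin U^+$ then $\sigma_U(u)=13\epsilon$. Given $T$, the number $f(u)$ is therefore wrong by more than $\epsilon$ throughout at least one of these two events. So the conditional error probability at $u$ is at least $\min\{P_0(z),P_1(z)\}$. Integrate over the cells and use $\mu(z)\le4\D(C_z)$.
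\end{proof}

\subsection{A Simple Polynomial-Time Algorithm}\label{sec:simple}

Let $\beta=(\delta/8)^{2/t}$ and start with $V=Z$. While $V\ne\emptyset$, pick $c\in V$, put $V_j=\{z\in V:d(z,c)\le jr\}$, and find $j\in\{0,\dots,t-1\}$ with $\mu(V_j)\ge\beta\mu(V_{j+1})$. Such a $j$ exists, since otherwise $\mu(c)<\beta^t=(\delta/8)^2$. Declare $V_{j+1}$ a \emph{cluster} with \emph{center} $c$ and \emph{core} $V_j$, and remove it from $V$. Distinct cores are more than $r$ apart, and each core carries at least a $\beta$ fraction of the mass of its cluster.

Sort the clusters by decreasing mass, and let $\phi(j)$ be the total mass of all but the first $j$. The algorithm takes the least $j^*\ge0$ with $\phi(j^*)\le8\eta$ and queries the centers of the first $j^*$ clusters. On each of these clusters it sets $g$ to the value at the center, and elsewhere it sets $g=0$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:simple}}]
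We have $\mu\{|g-\sigma|>tr\}\le8\eta$, so \eqref{eq:lift} gives the error bound. It remains to show that $j^*\le Q\coloneqq\OPT(\epsilon,\beta\eta)$ on a good grid.

Toss a fair coin for each core, and let $U$ be the union of the cores with heads. Run an informed learner attaining $Q$ on $\sigma_U$. A query lies within $13\epsilon$ of at most one core. We reveal the coin of that core, if there is one, and this determines the answer. Let $T$ consist of the learner's own randomness and the revealed coins, and let $J$ be the number of queries.

Given $T$, the unrevealed coins are still fair. Since cores are more than $r$ apart, $P_0(z)=P_1(z)=1/2$ at every point of an unrevealed core. These cores have total mass at least $\beta\phi(J)$. Lemma~\ref{lem:test} now gives $\frac\beta2\E[\phi(J)]\le4\beta\eta$. The piecewise linear extension of $\phi$ is convex and non-increasing, and $\E[J]\le Q$. By Jensen's inequality $\phi(Q)\le\E[\phi(J)]\le8\eta$, and so $j^*\le Q$.
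\end{proof}

Before improving on this algorithm, we show why a different prediction rule is needed.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cover}}]
For a large integer $k$, let $\delta=2^{-k-1}$ and $p=e^{-\sqrt k/2}$. Each group consists of the cube $\{0,1\}^k$ and $2^{k+1}$ extra points. On the cube, the metric is $\epsilon k^{-3/4}$ times the Hamming distance. All other distances between distinct points equal $\epsilon k^{1/4}$, the diameter of the cube. The distribution spreads mass $1-p$ uniformly over the cube and mass $p$ uniformly over the extra points. Exactly the extra points are rare, so $p_1=p_2=p$.

Consider the informed learner that queries one uniformly random pair $u'$ of cube points and outputs the constant $\sigma(u')$. For an independent pair $u$ of the same kind, $\sigma(u)-\sigma(u')$ is a mean-zero function of $4k$ independent bits, each of which can change it by at most $\epsilon k^{-3/4}$. By the inequality of \citet{McDiarmid}, a function of $M$ independent variables with differences bounded by $c$ deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-2\epsilon^2/(Mc^2))$. Here this equals $2p$. A pair drawn from $\D$ contains an extra point with probability at most $2p$. Hence $\OPT(\epsilon,4p)=1$.

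Once $k^{1/4}>C$, a ball of radius $C\epsilon$ in one group is either a single extra point or a Hamming ball with at most $(k+1)^{Ck^{3/4}}=2^{o(k)}$ points. Each query is thus within $C\epsilon$ of a set of pairs of probability at most $\delta^{2-o(1)}$. A union bound over the queries completes the proof.
\end{proof}

\subsection{Optimizing the Queries on Every Instance}\label{sec:main}

Our second algorithm estimates the median of $\sigma$ under many measures on $Z$, which we call probes. It then outputs any Lipschitz function that agrees with all these estimates. A probe can be spread over a huge region, so one answer can carry information about distant points. We need enough probes to detect every significant disagreement, but few enough that one batch of queries serves them all.

\begin{definition}\label{def:design}
Let $\lambda>0$. A \emph{$\lambda$-design} consists of a function $w:Z\to\mathbb{R}_{\ge0}$ and a finite family $\mathcal P$ of \emph{probes} $\tau:Z\to\mathbb{R}_{\ge0}$, each with $\tau\le w$ pointwise. Its \emph{weight} is $W=w(Z)$. A set $A\subseteq Z$ is \emph{heavy} if $\lambda\mu(A)>w(A^+)$. We require the following.
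\begin{enumerate}
\item \textbf{Few probes:} Every $\tau(Z)$ is a positive integer, and for each $s\ge1$ at most $(4n^2)^s$ probes have $\tau(Z)=s$.
\item \textbf{Detection:} For every heavy $A$, some probe has $\tau(A^{++})>\frac34\tau(Z)$.
\end{enumerate}
\end{definition}

The definition involves only $Z$, $d$ and $\mu$, all of which the algorithm knows. Every design has $W>0$, since otherwise $Z$ would be heavy and there could be no probe. Given numbers $\theta_\tau$, we say that $g:Z\to\mathbb R$ \emph{fits} if
\[
\tau\{g\le\theta_\tau\}\ge\tfrac14\tau(Z)\quad\text{and}\quad\tau\{g\ge\theta_\tau\}\ge\tfrac14\tau(Z)\qquad\text{for all }\tau\in\mathcal P .
\]
Algorithm~\ref{alg:main} gives the full procedure.

\begin{algorithm}[h]
\caption{Training Phase on the Grid}\label{alg:main}
\textbf{Input}: The grid $Z$ with its metric $d$ and masses $\mu$, and the parameters $\epsilon,\delta,\eta$.
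\begin{algorithmic}[1]
\STATE Find the least integer $q\ge1$ such that, for $\lambda=q/(32\eta)$, there is a $\lambda$-design of weight $W\le1024q$. Let $(w,\mathcal P)$ be such a design.
\STATE Let $m=\lceil8W\ln(16n^2/\delta)\rceil$. Independently draw $z_1,\dots,z_m$ from $w/W$, and $\rho_1,\dots,\rho_m$ uniformly from $[0,1]$.
\STATE Query $\sigma$ at each distinct point among $z_1,\dots,z_m$.
\STATE A probe $\tau$ \emph{accepts} $j$ if $\rho_j<\tau(z_j)/w(z_j)$. Let $\theta_\tau$ be a median of the values $\sigma(z_j)$ over the accepted $j$, or $0$ if there are none.
\STATE Return a $1$-Lipschitz $g:Z\to\mathbb{R}_{\ge0}$ that fits, or $g=0$ if there is none.
\end{algorithmic}
\end{algorithm}

Line 1 stops with $q\le n$, because $w\equiv1$ together with the $n$ unit point masses is a design for every $\lambda$. The search is also finite, since one probe per heavy set is enough. After we guess which sets are heavy, the integer masses of the probes, and which probe serves each set, only linear inequalities remain. Similarly, line 5 becomes a linear program once we guess the sets on which $g\le\theta_\tau$ and $g\ge\theta_\tau$ are required.

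We first show that a design suffices for learning.

\begin{lemma}\label{lem:learn}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies $\mu\{|g-\sigma|>5r\}\le6W/\lambda$.
\end{lemma}

\begin{proof}
We begin by showing that $\sigma$ fits with probability at least $1-\delta$. Fix a probe with $\tau(Z)=s$, and let
\[
F=\big\{z\in Z:\tau\{\sigma\le\sigma(z)\}<s/4\big\}.
\]
Considering a point of $F$ with the largest value of $\sigma$ shows that $\tau(F)<s/4$. Let $\xi_j=1$ if $\tau$ accepts $j$ and $z_j\in F$, let $\xi_j=-1$ if $\tau$ accepts $j$ and $z_j\notin F$, and let $\xi_j=0$ otherwise.

Suppose that $\tau\{\sigma\le\theta_\tau\}<s/4$. Then every $z$ with $\sigma(z)\le\theta_\tau$ lies in $F$. At least half of the accepted draws therefore lie in $F$, so $\sum_j\xi_j\ge0$. This also holds if no draw is accepted. A draw equals $z$ and is accepted with probability $\tau(z)/W$, and hence
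\[
\E[2^{\xi_j}]=1+\frac{\tau(F)}W-\frac{s-\tau(F)}{2W}\le1-\frac s{8W}.
\]
By Markov's inequality, $\Pr[\sum_j\xi_j\ge0]\le e^{-ms/(8W)}\le(\delta/(16n^2))^s$. The condition on $\tau\{\sigma\ge\theta_\tau\}$ is symmetric. A union bound over the probes shows that $\sigma$ fails to fit with probability at most $2\sum_{s\ge1}(\delta/4)^s\le\delta$.

Now suppose that $\sigma$ fits. Then $g$ is $1$-Lipschitz and fits too. For $j\in\mathbb Z$ let
\[
E_j=\{z\in Z:\ \sigma(z)-g(z)>5r,\ \ jr\le\sigma(z)<(j+1)r\}.
\]
By the Lipschitz property, $g<(j-2)r\le\sigma$ everywhere on $E_j^{++}$. If $E_j$ were heavy, some probe $\tau$ would have less than a quarter of its mass outside $E_j^{++}$. Then $E_j^{++}$ would meet both $\{\sigma\le\theta_\tau\}$ and $\{g\ge\theta_\tau\}$, giving $(j-2)r\le\theta_\tau<(j-2)r$. This is impossible, so $\lambda\mu(E_j)\le w(E_j^+)$ for all $j$.

On $E_j^+$ we have $(j-1)r\le\sigma<(j+2)r$, so each point lies in at most three of the sets $E_j^+$. Summing over $j$ gives $\lambda\mu\{\sigma-g>5r\}\le3W$. Exchanging the roles of $\sigma$ and $g$ finishes the proof.
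\end{proof}

The main task is to turn an informed learner into a design of small weight. As an intermediate step, we use the learner to give short approximate descriptions of subsets of $Z$.

\begin{definition}\label{def:code}
A \emph{code} assigns to every non-empty $A\subseteq Z$ a set $B(A)\subseteq Z$ and a \emph{length} $k(A)\in\{0,\dots,n\}$. We require that $B(A)=\emptyset$ whenever $k(A)=0$, and that $|\{B(A):k(A)=k\}|\le n^k$ for every $k\ge1$. For a distribution $\pi$ over codes, let
\[
\cost_\pi(A)=\E_\pi\big[k(A)+\lambda\mu(B(A)\setminus A^+)\big]+\lambda\max\Big\{0,\ \E_\pi\big[\mu(A\setminus B(A))\big]-\tfrac14\mu(A)\Big\}.
\]
A \emph{packing} is a function $\Lambda\ge0$ on the non-empty subsets of $Z$ with $\sum_{A:\,z\in A^+}\Lambda(A)\le1$ for every $z\in Z$.
\end{definition}

The next lemma hides many sets in one admissible function. The learner's queries and its error probability are then shared among all these sets.

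\begin{lemma}\label{lem:code}
Let $Q=\OPT(\epsilon,\eta)$ and $\lambda>0$. For every packing $\Lambda$ there is a distribution $\pi$ over codes with
\[
\sum_A\Lambda(A)\,\cost_\pi(A)\le8(Q+32\lambda\eta).
\]
\end{lemma}

\begin{proof}
\emph{The random function.} Summing the packing constraints gives $\sum_A\Lambda(A)\le n$. Draw $A_1,\dots,A_n$ independently, with $\Pr[A_i=A]=\Lambda(A)/(8n)$ for non-empty $A$, and $A_i=\emptyset$ with the remaining probability. Then
\begin{equation}\label{eq:sparse}
\Pr[A_i=\emptyset]\ge\tfrac78,\qquad\sum_{i}\Pr[z\in A_i^+]\le\tfrac18\quad\text{for every }z\in Z.
\end{equation}
Let $U=\bigcup_iA_i$, and run an informed learner attaining $Q$ on $\sigma_U$. By averaging, we can fix its coins so that its number of queries $J$ and its error probability $\eta_0$, over $U$ and the test pair, satisfy
\begin{equation}\label{eq:coins}
\E[J]+32\lambda\eta_0\le Q+32\lambda\eta .
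\end{equation}

\emph{The transcript.} For a query $u$, order the pairs $(z,i)\in Z\times[n]$ by increasing $d(u,z)$, breaking ties in a fixed way. The \emph{witness} of $u$ is the first pair with $z\in A_i$, or $\bot$ if there is none. It determines $\sigma_U(u)$. The sequence $T$ of all witnesses therefore determines the learner's queries and output. Let $K_i$ be the set of points $z$ such that $(z,i)$ occurs in $T$. Then $\sum_i|K_i|\le J$.

The sequence $T$ takes a given value exactly when, for each of its queries, the stated witness is present and all earlier pairs are absent (all pairs, in the case of $\bot$). This is a conjunction of conditions of the forms $z\in A_i$ and $z\notin A_i$. Three facts follow.
\begin{enumerate}
\item[(a)] Given $T$, the sets $A_1,\dots,A_n$ are still independent.
\item[(b)] If $K_i=\emptyset$, then the empty set meets all conditions on $A_i$. Hence $\Pr[A_i=\emptyset\mid T]\ge7/8$.
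\item[(c)] Replacing $A_i$ by its subset $K_i$ preserves all conditions, and so leaves $T$ unchanged. Hence $K_i$ and $(A_j)_{j\ne i}$ determine $T$.
\end{enumerate}

\emph{Recovering the individual sets.} For $z\in Z$ put
\[
a_i(z)=\Pr[z\in A_i\mid T],\qquad b_i(z)=\Pr[z\notin A_i^+\mid T],\qquad c_i(z)=\prod_{j\ne i}b_j(z).
\]
Say that $i$ is \emph{clear} at $z$ if $c_i(z)\ge1/2$. Our estimate of $A_i$, which is a function of $T$, is
\[
B_i=\{z\in Z:\ i\text{ is clear at }z\text{ and }a_i(z)>b_i(z)\}.
\]
If $K_i=\emptyset$, then (b) gives $a_i\le1/8$ and $b_i\ge7/8$, so $B_i=\emptyset$.

By (a), $1-c_i(z)$ is the probability that $z\in\bigcup_{j\ne i}A_j^+$ given $T$ and $A_i$. So for every $A$ with $\Lambda(A)>0$, \eqref{eq:sparse} gives $\E[1-c_i(z)\mid A_i=A]\le1/8$. By Markov's inequality, $i$ fails to be clear at $z$ with conditional probability at most $1/4$. Therefore
\begin{equation}\label{eq:unclear}
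\E\big[\mu\{z\in A:i\text{ is not clear at }z\}\ \big|\ A_i=A\big]\le\tfrac14\mu(A).
\end{equation}

The remaining mistakes of $B_i$ have mass
\[
L_i=\mu(B_i\setminus A_i^+)+\mu\{z\in A_i\setminus B_i:i\text{ is clear at }z\}.
\]
Let $I(z)$ be the set of indices that are clear at $z$. The definition of $B_i$ gives
\[
\E\Big[\sum_iL_i\ \Big|\ T\Big]=\sum_z\mu(z)\sum_{i\in I(z)}\min\{a_i(z),b_i(z)\}.
\]
Fix $z$ and omit it from the notation. With $P_0,P_1$ as in Lemma~\ref{lem:test}, we claim that
\begin{equation}\label{eq:point}
\sum_{i\in I}\min\{a_i,b_i\}\le8\min\{P_0,P_1\}.
\end{equation}
By (a), $P_0=b_ic_i$ for every $i$. The events ``$z\in A_i$, and $z\notin A_j^+$ for all $j\ne i$'' are disjoint, so $P_1\ge\sum_ia_ic_i\ge\frac12\sum_{i\in I}a_i$. Thus the left side of \eqref{eq:point} is at most $2P_1$. If $I$ is empty there is nothing more to prove. If $I=\{i\}$, the left side is also at most $b_i\le2P_0$. If $I$ contains distinct $i,i'$, then $P_0=b_ic_i\ge c_{i'}c_i\ge1/4$, so $2P_1\le8P_0$. This proves \eqref{eq:point}, and Lemma~\ref{lem:test} yields
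\begin{equation}\label{eq:loss}
\E\sum_iL_i\le32\eta_0 .
\end{equation}

\emph{The random code.} Pick $i\in[n]$ uniformly and draw $(A_j)_{j\ne i}$. These choices define a code as follows. For $A$ with $\Lambda(A)>0$, run the learner with $A_i=A$, and set $B(A)=B_i$ and $k(A)=|K_i|$. For all other $A$, set $B(A)=\emptyset$ and $k(A)=0$. We have seen that length $0$ gives the empty set. By (c), $B(A)$ is determined by $K_i$, so length $k$ gives at most $\binom nk\le n^k$ different sets. This is therefore a valid code, and we let $\pi$ be its distribution.

By \eqref{eq:unclear}, every $A$ with $\Lambda(A)>0$ satisfies
\[
\cost_\pi(A)\le\frac1n\sum_i\E\big[\,|K_i|+\lambda L_i\ \big|\ A_i=A\big].
\]
Multiply by $\Lambda(A)=8n\Pr[A_i=A]$ and sum over $A$. Using \eqref{eq:loss} and then \eqref{eq:coins}, we get
\[
\sum_A\Lambda(A)\,\cost_\pi(A)\le8\,\E\sum_i\big(|K_i|+\lambda L_i\big)\le8\big(\E[J]+32\lambda\eta_0\big)\le8(Q+32\lambda\eta).\qedhere
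\]
\end{proof}

Duality will now supply the function $w$. To obtain a probe from a set $B$ that approximates $A$, we cannot just restrict $w$ to $B^+$, because a few wrong points of $B$ may have an enormous neighborhood. We use a flow instead, so that each point of $B$ contributes at most a fixed multiple of its own mass.

\begin{lemma}\label{lem:design}
Let $Q=\OPT(\epsilon,\eta)$. For every $\lambda>0$ there is a $\lambda$-design of weight at most $512(Q+32\lambda\eta)$.
\end{lemma}

\begin{proof}
\emph{Choosing $w$.} There are finitely many codes, and the packings form a compact polytope. The expression $\sum_A\Lambda(A)\cost_\pi(A)$ is continuous, convex in $\pi$ and linear in $\Lambda$. By the minimax theorem, a single $\pi$ satisfies the bound of Lemma~\ref{lem:code} for all packings. Fix this $\pi$. Linear programming duality, applied to the maximum over packings, gives $v:Z\to\mathbb{R}_{\ge0}$ with
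\[
v(Z)\le8(Q+32\lambda\eta)\qquad\text{and}\qquad\cost_\pi(A)\le v(A^+)\quad\text{for all non-empty }A .
\]
Set $w=64v$, which has the required weight.

\emph{Choosing a few codes.} Call a heavy set $A$ \emph{balanced} if
\[
w(E^+)\ge\frac{w(A^+)}{\mu(A)}\,\mu(E)\qquad\text{for all }E\subseteq A .
\]
Every heavy set contains a balanced heavy set, namely a non-empty subset $E$ that minimizes $w(E^+)/\mu(E)$. Since $E\subseteq A$ implies $E^{++}\subseteq A^{++}$, it is enough to prove Detection for balanced heavy sets.

Let $A$ be such a set, and put $h=w(A^+)$. Then $h<\lambda\mu(A)$ and $\cost_\pi(A)\le h/64$. In particular, $\E_\pi[\mu(A\setminus B(A))]\le\frac{17}{64}\mu(A)$. By two applications of Markov's inequality, a code drawn from $\pi$ satisfies both
\begin{equation}\label{eq:success}
\mu(A\cap B(A))\ge\tfrac12\mu(A)\qquad\text{and}\qquad k(A)+\lambda\mu(B(A)\setminus A^+)\le\tfrac{h}{16}
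\end{equation}
with probability at least $1-\frac{17}{32}-\frac14>\frac15$. As $2^n(4/5)^{4n}<1$, there exist $4n$ codes such that every balanced heavy set satisfies \eqref{eq:success} for at least one of them. Fix these codes.

\emph{Building the probes.} For $B\subseteq Z$, form a network with a source, a copy of $B$, a copy of $Z$ and a sink. The arc from the source to $b\in B$ has capacity $\lambda\mu(b)$. There is an arc of infinite capacity from $b$ to $z\in Z$ whenever $d(b,z)\le r$. The arc from $z$ to the sink has capacity $w(z)$. For each integer $s\ge1$ for which a flow of value $s$ exists, fix one, and let $\tau_{B,s}(z)$ be the flow from $z$ to the sink. Then $\tau_{B,s}\le w$ and $\tau_{B,s}(Z)=s$.

Let $\mathcal P$ consist of those $\tau_{B,s}$ for which $B$ occurs in one of the $4n$ codes with a length between $1$ and $s$. This family is finite because $s\le w(Z)$. The number of probes of mass $s$ is at most $4n\cdot s\cdot n^s\le(4n^2)^s$.

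\emph{Detection.} Let $A$ be balanced and heavy, let $h=w(A^+)$, and let $B=B(A)$ and $k=k(A)$ satisfy \eqref{eq:success}. Then $B\ne\emptyset$, so $1\le k\le h/16$. Hence $s=\lfloor h/2\rfloor$ satisfies $s>h/4$ and $s\ge k$.

Consider a cut of finite capacity in the network of $B$, and let $E$ be the part of $B$ on the source side. The copy of $E^+$ must be on the source side too. So the capacity is at least
\[
\lambda\mu(B\setminus E)+w(E^+)\ \ge\ \frac h{\mu(A)}\Big(\mu\big((A\cap B)\setminus E\big)+\mu(A\cap E)\Big)\ =\ \frac{h\,\mu(A\cap B)}{\mu(A)}\ \ge\ \frac h2 .
\]
The first inequality uses that $A$ is heavy for the first term, and that $A$ is balanced for the second. By the max-flow min-cut theorem there is a flow of value $s$, so $\tau_{B,s}\in\mathcal P$. Any flow that reaches a point outside $A^{++}$ must pass through $B\setminus A^+$. Therefore
\[
\tau_{B,s}(Z\setminus A^{++})\le\lambda\mu(B\setminus A^+)\le h/16<s/4.\qedhere
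\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The sample size and the bound $4/\delta^2$ were established in Section~\ref{sec:grid}, and lines 1 and 2 of Algorithm~\ref{alg:main} use no answers. The chosen design has $W/\lambda\le2^{15}\eta$. Lemma~\ref{lem:learn} and \eqref{eq:lift}, with $\alpha=5r=130\epsilon$, give
\[
\Err(140\epsilon)\le p_1+p_2+\delta+4\big(\delta+6\cdot2^{15}\eta\big)=p_1+p_2+O(\delta+\eta).
\]
Let $Q=\OPT(\epsilon,\eta)$. On a good grid, Lemma~\ref{lem:design} with $\lambda=Q/(32\eta)$ gives a design of weight at most $1024Q$. Line 1 therefore stops with $q\le Q$. As $n\le4/\delta^2$, the number of queries is then at most
\[
m\le1+8192\,Q\ln(256/\delta^5)=O\big(Q\log\tfrac2\delta\big).
\]
The remaining runs add at most $2$ to the expectation.
\end{proof}

\begin{corollary}\label{cor:lip}
Consider a metric space with $M$ points and any distribution on it. Suppose that an adaptive randomized learner estimates every non-negative $1$-Lipschitz function with accuracy $\epsilon$, error probability $\eta$ and at most $Q\ge1$ expected queries. Then a non-adaptive learner achieves accuracy $140\epsilon$ and error probability $O(\eta)$ with $O(Q\log(2M/\eta))$ expected queries.
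\end{corollary}

\begin{proof}
Let the second group be a single point, and apply Theorem~\ref{thm:main} with $\delta=\eta/M$. Every rare point has probability less than $\delta$, so $p_1\le\eta$ and $p_2=0$.
\end{proof}

\begin{remark}
Our algorithm can tolerate an unreliable expert while still competing with learners that have a perfect one. Suppose that each answer is, independently with probability at most $1/20$, replaced by an arbitrary number, and submit all $m$ draws separately. In the proof of Lemma~\ref{lem:learn}, set $\xi_j=1$ also for accepted draws whose answer was replaced. Then $\Pr[\xi_j=1]\le0.3s/W$, and so $\E[2^{\xi_j}]\le1-s/(20W)$. Changing the factor $8$ in line 2 to $20$ thus preserves the bounds of Theorem~\ref{thm:main} on the error and on the expected number of queries. The bound that holds on every run becomes $O(\delta^{-2}\log\frac2\delta)$.
\end{remark}

\section{Conclusion and Future Work}

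We have shown that across-groups similarity functions can be learned with a number of expert queries that is within one logarithmic factor of the optimum for the instance at hand. The price is a constant factor in accuracy and error probability, plus the additive terms already present in \citet{TBLM}.

Two questions remain open. The first is whether the logarithmic factor in Theorem~\ref{thm:main} is necessary. The second is whether that theorem can be achieved in polynomial time. By Theorem~\ref{thm:cover}, such an algorithm would have to predict accurately on pairs that are far from all of its queries.

\appendix
\section{Missing Proofs}\label{sec:apdx}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:grid}}]
We use two standard Chernoff bounds. A binomial variable with mean at least $a$ is at most $a/2$ with probability at most $e^{-a/8}$. One with mean at most $a$ is at least $2a$ with probability at most $e^{-a/3}$. Put $\zeta=e^{-\delta N/32}$. Then $\zeta\le\delta^3/64$ and $N\zeta\le32/(e\delta)\le12/\delta$.

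The balls of radius $2\epsilon$ around the members of $R_\ell$ are disjoint, and each contains at least $\delta N/2$ members of $S'_\ell$. Hence $|R_\ell|\le2/\delta$ and $n\le4/\delta^2$. Each of these balls is also contained in the corresponding set $C_x$.

Condition on $S_\ell$. A member whose $2\epsilon$-ball has probability below $\delta/4$ is popular with probability at most $e^{-\delta N/12}\le\zeta^2$. So, except with probability $N\zeta^2\le12\zeta/\delta$, every $x\in R_\ell$ has $\D_\ell(C_x)\ge\delta/4$. Now condition on samples $S_\ell,S'_\ell$ for which this holds. Each $\mu_\ell(x)$ is within a factor $2$ of $\D_\ell(C_x)$, except with probability $e^{-\delta N/32}+e^{-\delta N/12}\le2\zeta$. Over both groups and all representatives, the total failure probability is at most
\[
2\Big(\frac{12\zeta}\delta+\frac{4\zeta}\delta\Big)\le\frac{\delta^2}2 .
\]
If no failure occurs, then $\mu_\ell(x)\ge\delta/8$ for all $x\in R_\ell$, and taking products shows that the grid is good.

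Finally, fix $x\in X_\ell$ that is not rare. Except with probability $e^{-\delta N}+e^{-\delta N/8}\le2\zeta$, its $\epsilon$-ball contains some $x'\in S_\ell$ and at least $\delta N/2$ members of $S'_\ell$. In that case $x'$ is popular, so by maximality it lies within $4\epsilon$ of $R_\ell$. Then $x$ lies within $5\epsilon$ of $R_\ell$. A random pair therefore misses all cells with probability at most $p_1+p_2+4\zeta\le p_1+p_2+\delta/2$.
\end{proof}

\end{document}
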